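# Tight error exponents for one-way entanglement distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sphere-packing bound for one-way entanglement distillation from any finite-dimensional state. It has the Petz–Rényi form of the achievability bound of Berta, Cheng and Yao, with the rate shifted by a first-order quantity: the gap between the one-way distillable entanglement and the coherent information of an explicit tilted state. We show that this gap vanishes near every pure state whose marginal on the sender's side has full rank. For all states in such a neighbourhood, the exact error exponent in purified distance is therefore single-letter at every rate above the critical rate. The same formula holds at sufficiently high rates for states that are nearly decoupled from their environment, and for states whose degradability is stable under perturbations. It also gives the exponent of quantum communication over irreducibly covariant channels whose Choi states belong to these classes, in the same ranges of rates.

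## I. Introduction

In entanglement distillation, Alice and Bob convert $n$ copies of a noisy state $\rho_{AB}$ into $nr$ ebits. We consider protocols in which classical communication goes only from Alice to Bob. The error exponent $E^{\to}(\rho,r)$ is the best exponential rate at which the error, measured in purified distance, can decay with $n$.

Berta, Cheng and Yao [1] deduced from their relative-entropy decoupling theorem that

$$
E^{\to}(\rho,r)\ \ge\ E_{\rm rc}(\rho,r):=\frac12\max_{0\le s\le1}\{f(s)-sr\},\qquad f(s):=s\,I_{\frac1{1+s}}(A\rangle B)_\rho , \tag{1}
$$

where $I_\alpha$ is the Petz–Rényi coherent information. They also gave a regularized version of this bound. They proved equality for maximally correlated states above the critical rate $f'(1)$, and asked for matching converses and single-letter formulas for other states.

Their converse holds for all non-entangling operations, and this limits its reach. For a two-qubit isotropic state of small infidelity $p$, it stays positive up to the rate $1-h(p)$, whereas (1) vanishes at the hashing rate $1-h(p)-p\log3$.

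In this work we prove a converse specific to one-way protocols. For $s>0$, define the *tilted state*

$$
\rho^{(s)}_{AB}:=\frac{Y_B^{s/2}\,\rho_{AB}^{1/(1+s)}\,Y_B^{s/2}}{\operatorname{Tr}Y_B^{1+s}},\qquad Y_B:=\operatorname{Tr}_A\rho_{AB}^{1/(1+s)} . \tag{2}
$$

Let $\Delta(\rho):=D_{\to}(\rho)-I(A\rangle B)_\rho\ge0$, where $D_\to$ is the one-way distillable entanglement. Theorem 3 states that, for every state and every $s>0$,

$$
r>f'(s)+\Delta(\rho^{(s)})\quad\Longrightarrow\quad E^{\to}(\rho,r)\le\tfrac12\big(f(s)-sf'(s)\big). \tag{3}
$$

For $s\le1$, the right side equals $E_{\rm rc}(\rho,f'(s))$. So (1) is tight wherever hashing is optimal at first order for the tilted states.

The proof is a change of measure on the purification of $\rho$. A filter on the environment commutes with the protocol, but reaching (2) generally also requires a filter on Bob's system, which may damage the distilled state. We show that the number of ebits lost is essentially at most the logarithm of the inverse success probability of this second filter. With this charge, the change of measure gives exactly the Petz–Rényi exponent.

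Our main application is Theorem 6. For every pure state with a full-rank marginal on $A$, all states in some neighbourhood of it satisfy

$$
E^{\to}(\rho,r)=E_{\rm rc}(\rho,r)\qquad\text{for all } r>f'(1).
$$

No symmetry, rank or degradability condition is imposed on $\rho$. To our knowledge, this is the first determination of the exponent on an open set of states. Table I lists the results.

| Resource | Where (1) is tight | Theorem |
|---|---|---|
| Any state | Up to the rate shift in (3) | 3 |
| States near a pure state with full-rank marginal on $A$ | All $r>f'(1)$ | 6(i) |
| States nearly decoupled from the environment | $r>f'(s_0)$ for some $s_0>0$ | 6(ii) |
| Stably degradable states | $r>f'(s_0)$ for some $s_0>0$ | 7 |
| Irreducibly covariant channels with a Choi state in one of the last three classes | As for the Choi state | 9 |

*Table I. One has $f'(s_0)<I(A\rangle B)_\rho$ unless $f$ is linear.*

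*Relation to previous work.* The closest results are those of [1] for maximally correlated states and covariant dephasing channels. The former uses the non-entangling exponent of Lin, Li and Fang [2]. Exponents for pure states go back to [3], and Mao and Fang [4] determined the high-rate exponent of erasure channels.

Converses by change of measure originate with Haroutunian [5]. For classical-quantum channels that method falls short of the Petz–Rényi bound, which Dalai [6] obtained through hypothesis testing.

Hashing is known to be optimal for degradable states [7] and for certain other families [8]. Recent preprints show that low-noise channels have a single-letter quantum capacity [9, 10], with a second-order expansion in [10] and a Gaussian counterpart in [11]. Proposition 5 is a version of this first-order phenomenon for states, and we claim no priority for the phenomenon. We give a self-contained proof because we need it uniformly over a family of marginals.

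*Outline.* Section II fixes notation. Section III proves the converse. Sections IV, V and VI apply it to low-noise states, degradable states and channels. Section VII discusses open problems, and the Appendix contains auxiliary lemmas.

## II. Preliminaries

### A. Notation

All systems are finite-dimensional and $\log$ is to base two. We use the same letter for a vector and its density operator, and omit identity factors. A contraction is an operator of norm at most one. The purified distance is $P=\sqrt{1-F^2}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Throughout, $\psi_{ABE}$ purifies $\rho_{AB}$, and its other marginals are written $\rho_{AE}$, $\rho_E$, and so on.

A one-way protocol consists of an instrument from $A$ to $M$ with outcome $x$, and channels from $B$ to $M'$ indexed by $x$, where $|M|=|M'|=m$. Its error is the purified distance between its output and the maximally entangled state $\Phi_{MM'}$. Alice may announce her Kraus index and Bob may ignore it. We therefore assume that each outcome has one Kraus operator $K_x$, with $\sum_xK_x^*K_x=I$.

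Let $\varepsilon_n(r)$ be the infimum of the errors of protocols for $\rho^{\otimes n}$ with $m\ge2^{nr}$. We set

$$
E^{\to}(\rho,r):=\liminf_{n\to\infty}-\tfrac1n\log\varepsilon_n(r),
$$

and write $\overline E^{\to}(\rho,r)$ for the corresponding upper limit.

### B. Information measures

We write $D$ for the quantum relative entropy and $I(A\rangle B)=-H(A|B)$ for the coherent information. For $0<\alpha<1$, define

$$
I_\alpha(A\rangle B)_\rho:=\min_{\sigma_B}\frac1{\alpha-1}\log\operatorname{Tr}\rho_{AB}^\alpha\sigma_B^{1-\alpha},
\qquad
I_\alpha^{\infty}(\rho):=\lim_{n\to\infty}\frac1n\sup_{\mathcal L}I_\alpha(A'\rangle B')_{\mathcal L(\rho^{\otimes n})},
$$

where $\mathcal L$ ranges over one-way LOCC channels with outputs $A'B'$. We use the following known facts.

**Proposition 1.**

(i) *One has $f(s)=-\log\operatorname{Tr}Y_B^{1+s}$, with $Y_B$ as in (2). This function is real-analytic and concave on $[0,\infty)$, with $f(0)=0$ and $f'(0)=I(A\rangle B)_\rho$ (see [12] and the proof of [1, Theorem 7]).*

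(ii) *[13] One has $D_\to(\rho)=\lim_n\frac1n\sup I(M\rangle B^nX)$, where the supremum is over instruments $\{K_x\}$ on $A^n$ and $X$ stores the outcome. The limit equals the supremum over $n$.*

(iii) *[1, Theorem 11] For $r\ge0$ and $0<s<1$, one has $E^\to(\rho,r)\ge\frac s2\big(I^\infty_{1/(1+s)}(\rho)-r\big)$. In particular, (1) holds.*

We abbreviate $r_s:=f'(s)$. By (i), $r_s$ is strictly decreasing unless $f$ is linear.

Conditioned on $x$, the state of $MB^nE^n$ is pure. Hence

$$
I(M\rangle B^nX)=H(M|E^nX)=nI(A\rangle B)_\rho-I(X:B^n)+I(X:E^n). \tag{4}
$$

## III. Entanglement distillation

### A. One-shot converse bound

A protocol with very small error remains useful after an unlikely event has been postselected on $B$ and $E$. The next theorem makes this quantitative.

**Theorem 2.** *Suppose a one-way protocol for $\rho_{AB}$ has output dimension $m$ and error $\varepsilon$. Let $F_B$ and $F_E$ be contractions on $B$ and $E$, and put*

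$$
q:=\|F_E\psi\|^2,\qquad p:=\|F_BF_E\psi\|^2>0 .
$$

*Let $\varphi_{ABE}$ be a unit vector such that $\delta:=\varepsilon/\sqrt p+\|p^{-1/2}F_BF_E\psi-\varphi\|\le\frac12$. Then*

$$
(1-2\delta)\log m\le D_\to(\varphi_{AB})+\log\frac qp+4 . \tag{5}
$$

**Proof.** Let $V_x:B\to M'B'$ be Stinespring isometries of Bob's channels. The definition of the error gives

$$
\sum_x\|(I-\Phi_{MM'})V_xK_x\psi\|^2=\varepsilon^2 . \tag{6}
$$

The operator $C_x:=V_xF_BV_x^*$ is a contraction on $M'B'$. Define

$$
\theta_x:=p^{-1/2}\,C_x\,\Phi_{MM'}\,V_xK_xF_E\psi .
$$

Without the projector $\Phi_{MM'}$, this vector would equal $p^{-1/2}V_xK_xF_BF_E\psi$. The contraction $F_E$ commutes with all the other operators, and $v\mapsto\bigoplus_xV_xK_xv$ is an isometry. So (6) and the triangle inequality give

$$
\Big\|\bigoplus_x\theta_x-\bigoplus_xV_xK_x\varphi\Big\|\le\delta .
$$

Thus $\bigoplus_x\theta_x$ has norm at least $1/2$. Its normalization $\hat\theta$ is within trace distance $\delta$ of the unit vector $\bigoplus_xV_xK_x\varphi$. From now on, we dephase the label $x$ in both states.

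Write $\Phi_{MM'}V_xK_xF_E\psi=|\Phi\rangle_{MM'}\otimes|\chi_x\rangle_{B'E}$, so that $\sum_x\|\chi_x\|^2\le q$. A contraction on $M'B'$ can only decrease the marginal on $ME$ in the operator order. Hence

$$
\hat\theta_{MEX}\le\frac4{pm}\,I_M\otimes\sum_x\chi_{x,E}\otimes|x\rangle\langle x| .
$$

The conditional entropy is at least the conditional min-entropy, so

$$
H(M|EX)_{\hat\theta}\ge\log m-\log\frac qp-2 .
$$

By Lemma 10, the same entropy for $\bigoplus_xV_xK_x\varphi$ is smaller by at most $2\delta\log m+2$. By (4) and Proposition 1(ii), applied to $\varphi$, that entropy is at most $D_\to(\varphi_{AB})$. ∎

### B. Converse bound on the error exponent

**Theorem 3.** *For every state $\rho_{AB}$, every $s>0$ and every $r>r_s+\Delta(\rho^{(s)})$,*

$$
\overline E^{\to}(\rho,r)\le\tfrac12\big(f(s)-sr_s\big).
$$

*Moreover, $r_s+\Delta(\rho^{(s)})\ge0$.*

**Proof.** Restrict $B$ and $E$ to the supports of $\rho_B$ and $\rho_E$. Then $Y=Y_B$ and $\rho_E$ are invertible.

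*Step 1: the tilted purification.* Put

$$
\alpha:=\frac1{1+s},\qquad t:=1-\alpha,\qquad \sigma_B:=\frac{Y^{1+s}}{\operatorname{Tr}Y^{1+s}},\qquad Q:=(\operatorname{Tr}Y^{1+s})^{\alpha}.
$$

Then $Y=Q\sigma_B^\alpha$ and $f(s)=-(1+s)\log Q$. Define

$$
\varphi:=Q^{-1/2}\,\sigma_B^{t/2}\rho_E^{-t/2}\psi .
$$

The Schmidt decomposition gives $g(\rho_E)\psi=g(\rho_{AB})\psi$ for every function $g$ evaluated on the support. It follows that $\varphi$ purifies $\rho^{(s)}$ and that $\varphi_B=\sigma_B$. Set

$$
b:=H(B)_\varphi,\qquad e:=-\operatorname{Tr}\varphi_E\log\rho_E=-\frac{\operatorname{Tr}[Y^s\rho_{AB}^\alpha\log\rho_{AB}]}{\operatorname{Tr}Y^{1+s}} .
$$

Differentiating $f(s)=-\log\operatorname{Tr}Y^{1+s}$, with $d\alpha/ds=-\alpha^2$, gives

$$
r_s=-\operatorname{Tr}\sigma_B\log Y-\alpha e=-\log Q+\alpha(b-e).
$$

Consequently,

$$
c:=f(s)-sr_s=-\log Q+t(e-b). \tag{7}
$$

Since $e=H(E)_\varphi+D(\varphi_E\|\rho_E)$, we also have

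$$
r_s=c+b-e=I(A\rangle B)_\varphi+c-D(\varphi_E\|\rho_E). \tag{8}
$$

*Step 2: the filters.* Fix $\zeta>0$ and define three spectral projectors:

- $\Pi_B$ selects the eigenvalues of $\sigma_B^{\otimes n}$ that are at most $2^{-n(b-\zeta)}$;
- $\Pi_E$ selects the eigenvalues of $\rho_E^{\otimes n}$ in $[2^{-n(e+\zeta)},2^{-n(e-\zeta)}]$;
- $T_E$ selects the eigenvalues of $\varphi_E^{\otimes n}$ that are at least $2^{-n(H(E)_\varphi+\zeta)}$.

By the law of large numbers, each has expectation tending to one in $\varphi^{\otimes n}$. Although $T_E$ and $\Pi_E$ need not commute, the triangle inequality gives

$$
\|\Pi_BT_E\Pi_E\,\varphi^{\otimes n}-\varphi^{\otimes n}\|\to0 . \tag{9}
$$

The operators

$$
F_B:=2^{nt(b-\zeta)/2}\,\Pi_B(\sigma_B^{\otimes n})^{t/2},\qquad
F_E:=2^{-nt(e+\zeta)/2}\,T_E\Pi_E(\rho_E^{\otimes n})^{-t/2}
$$

are contractions. By (7),

$$
F_BF_E\psi^{\otimes n}=2^{-n(c+2t\zeta)/2}\,\Pi_BT_E\Pi_E\,\varphi^{\otimes n}.
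$$

The probabilities in Theorem 2 therefore satisfy

$$
p=(1-o(1))\,2^{-n(c+2t\zeta)} \tag{10}
$$

and

$$
q\le2^{-nt(e+\zeta)}\,2^{-n\alpha(e-\zeta)}\operatorname{Tr}T_E\le2^{-n(D(\varphi_E\|\rho_E)-2\zeta)} . \tag{11}
$$

Since $p\le q$ for every $\zeta$, we have $c\ge D(\varphi_E\|\rho_E)$. With (8), this gives $r_s+\Delta(\rho^{(s)})\ge D_\to(\rho^{(s)})\ge0$.

*Step 3: conclusion.* Suppose $\overline E^\to(\rho,r)>c/2$. For every sufficiently small $\zeta$, infinitely many $n$ admit a protocol with $m\ge2^{nr}$ and $\varepsilon^2\le2^{-n(c+3\zeta)}$.

Apply Theorem 2 to these protocols, with the vector $\varphi^{\otimes n}$. Equations (9) and (10) show that $\delta\to0$. Divide (5) by $n$, and use (10), (11) and $D_\to(\varphi_{AB}^{\otimes n})=nD_\to(\varphi_{AB})$. This yields

$$
r\le D_\to(\rho^{(s)})+c-D(\varphi_E\|\rho_E)+4\zeta=r_s+\Delta(\rho^{(s)})+4\zeta,
$$

where the equality is (8). Letting $\zeta\downarrow0$ contradicts the assumption on $r$. ∎

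**Corollary 4.** *Let $0<s_0\le1$, and suppose $\Delta(\rho^{(s)})=0$ for all $s\in(0,s_0]$. Then*

$$
E^\to(\rho,r)=\overline E^\to(\rho,r)=E_{\rm rc}(\rho,r)\qquad\text{for all } r>r_{s_0}, \tag{12}
$$

*and*

$$
I^\infty_\alpha(\rho)=I_\alpha(A\rangle B)_\rho\qquad\text{for all }\tfrac1{1+s_0}<\alpha<1. \tag{13}
$$

**Proof.** Given $r>r_{s_0}$, let $s_*:=\inf\{s>0:r_s<r\}$, so that $s_*<s_0$. Apply Theorem 3 and let $s\downarrow s_*$ to obtain

$$
2\overline E^\to(\rho,r)\le f(s_*)-s_*r_{s_*}.
$$

Either $s_*=0$ or $r_{s_*}=r$. In both cases the right side is $f(s_*)-s_*r\le2E_{\rm rc}(\rho,r)$. Together with (1), this proves (12).

For $0<s<s_0$ and $r>r_s$, Proposition 1(iii) and Theorem 3 give

$$
s\big(I^\infty_{1/(1+s)}(\rho)-r\big)\le f(s)-sr_s .
$$

Letting $r\downarrow r_s$ gives one inequality in (13). The other follows by taking $\mathcal L$ to be the identity. ∎

## IV. Low-noise states

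### A. Hashing for nearly decoupled states

To verify the hypothesis of Corollary 4, we place an erasure channel between Bob and the environment: Bob learns more about Alice's message than its output does, and the environment learns less.

**Proposition 5.** *For every $\kappa\in(0,1]$ there is $\eta_0(\kappa)>0$ such that*

$$
\rho_A\ge\kappa I,\qquad \|\rho_{AE}-\rho_A\otimes\rho_E\|_1\le\eta_0(\kappa) \tag{14}
$$

*imply $\Delta(\rho)=0$. The constant does not depend on $|B|$ or $|E|$.*

**Proof.** Let $d=|A|\le1/\kappa$, and let $\eta$ denote the trace norm in (14). Restrict $E$ so that $\rho_E>0$. Write $\psi_{ABE}=U\psi_{AC}$, where $|C|=d$ and $U:C\to BE$ is an isometry. Let $\mathcal N$ and $\mathcal N^c$ be the induced channels to $B$ and $E$, and put $\gamma:=\psi_C\ge\kappa I$.

Any instrument on $A^n$ prepares an ensemble $\{p_x,\tau_x\}$ on $C^n$ with average $\gamma^{\otimes n}$. Let $S\subseteq[n]$ contain each index independently with probability $\lambda:=\kappa^2/8$. We prove that, for small enough $\eta$,

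$$
I(X:E^n)-|E|\log(n+1)\ \le\ \mathbb E_S\,I(X:C_S)\ \le\ I(X:B^n). \tag{15}
$$

The proposition then follows from (4) and Proposition 1(ii).

*Step 1: the second inequality in (15).* We have $1-F^2(\rho_{AE},\rho_A\otimes\rho_E)\le\eta$. By Uhlmann's theorem, some channel $\mathcal R:B\to C$ satisfies

$$
\|\mathcal{RN}(\psi_{AC})-\psi_{AC}\|_1\le2\sqrt\eta .
$$

Every unit vector on $AC$ is obtained from $\psi_{AC}$ by an operator on $A$ of norm at most $\kappa^{-1/2}$. Hence $\|\mathcal{RN}-\mathrm{id}\|_\diamond\le2\sqrt\eta/\kappa$. For $\eta\le\kappa^6/64$, a Neumann series gives

$$
\|(\mathcal{RN})^{-1}-\mathrm{id}\|_\diamond\le\kappa^2/2 .
$$

Consider the channel $\mathcal D(\tau):=\frac12(\tau+\gamma\operatorname{Tr}\tau)$ on $C$. Since $\mathcal D(\psi_{AC})\ge\frac12\kappa^2I$, the Hermitian operator $\mathcal D(\mathcal{RN})^{-1}(\psi_{AC})$ is positive semidefinite. The vector $\psi_{AC}$ has full Schmidt rank, so the trace-preserving map $\mathcal D(\mathcal{RN})^{-1}$ is a channel. Thus Bob can simulate $\mathcal D$.

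Now let $\omega_{WC}$ be any state with $\omega_C=\gamma$, and put $\omega_0:=\omega_W\otimes\gamma$. Then $\omega\le d\,\omega_W\otimes I\le\kappa^{-2}\omega_0$. Data processing and the two bounds in Lemma 11 give

$$
I(W:B)\ge D\Big(\frac{\omega+\omega_0}2\Big\|\omega_0\Big)\ge\frac{\kappa^2}{8}D(\omega\|\omega_0)=\lambda\,I(W:C). \tag{16}
$$

Let $\hat C_i$ be the output of a flagged erasure channel that keeps $C_i$ with probability $\lambda$, and put $W_i:=B_{<i}\hat C_{>i}$. The average input is a product state, so $W_i$ is independent of $C_i$. Replacing one output at a time gives

$$
I(X:B^n)-I(X:\hat C^n)=\sum_i\big[I(XW_i:B_i)-\lambda I(XW_i:C_i)\big].
$$

Each summand is nonnegative by (16), and $I(X:\hat C^n)=\mathbb E_SI(X:C_S)$.

*Step 2: observables of the environment as scalar functions.* For each $d\le1/\kappa$, fix a POVM $\{\Lambda_z\}_{z\in\mathcal Z}$ with $d^2$ linearly independent elements. Let $\{\Gamma_z\}$ be the dual basis of Hermitian operators, which satisfies $\operatorname{Tr}\Gamma_z=1$. Put $\mu(z):=\operatorname{Tr}\gamma\Lambda_z$.

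For Hermitian $T$ on $E$, define $(LT)(z):=\operatorname{Tr}[\mathcal N^c(\Gamma_z)T]$. Then

$$
\sum_z(LT)(z)\Lambda_z=(\mathcal N^c)^*(T),\qquad \mathbb E_\mu[LT]=\operatorname{Tr}\rho_ET . \tag{17}
$$

Equip the Hermitian operators on $E$ with the Hilbert norm $\|T\|_E^2:=\operatorname{Tr}\rho_E^{1/2}T\rho_E^{1/2}T$. With $T_0:=T-(\operatorname{Tr}\rho_ET)I$, we have

$$
\|T\|_E^2=(\operatorname{Tr}\rho_ET)^2+\|T_0\|_E^2 .
$$

Write $\Gamma_z-\gamma=\operatorname{Tr}_A[a_z\psi_{AC}]$. Here $a_z$ is Hermitian, $\operatorname{Tr}\rho_Aa_z=0$, and $\|a_z\|_\infty\le(\|\Gamma_z\|_\infty+1)/\kappa\le k$ for a constant $k=k(\kappa)$. The traceless operator

$$
N_z:=\mathcal N^c(\Gamma_z-\gamma)=\operatorname{Tr}_A[a_z\rho_{AE}]
$$

satisfies $-k\rho_E\le N_z\le k\rho_E$ and $\|N_z\|_1\le k\eta$. The Cauchy–Schwarz inequality gives

$$
\big|(LT)(z)-\mathbb E_\mu[LT]\big|^2=|\operatorname{Tr}N_zT_0|^2
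\le\operatorname{Tr}\big[N_z\rho_E^{-1/2}N_z\rho_E^{-1/2}\big]\,\|T_0\|_E^2\le k^2\eta\,\|T_0\|_E^2 .
$$

Choose

$$
\eta_0(\kappa):=\min\Big\{\frac{\kappa^6}{64},\ \frac{\lambda^2\kappa^2}{17k^2}\Big\}.
$$

Then $\|LT\|_\lambda\le\|T\|_E$, where $\|\cdot\|_\lambda$ is the Hilbert norm (20) in the Appendix. A tensor power of a contraction between Hilbert spaces is a contraction. So $\|L^{\otimes n}T\|_\lambda\le\|T\|_{E^n}$ for every Hermitian $T$ on $E^n$.

*Step 3: the first inequality in (15).* Let $\tau$ be a state on $C^n$, let $\nu:=(\mathcal N^c)^{\otimes n}(\tau)$, and let $T>0$ act on $E^n$. Apply Lemma 13 to $g=L^{\otimes n}T$. By (17), the operator in that lemma is $G=((\mathcal N^c)^*)^{\otimes n}(T)>0$. Operator Jensen gives $\operatorname{Tr}\nu\log T\le\operatorname{Tr}\tau\log G$. Therefore

$$
2\operatorname{Tr}\nu\log T\le\mathbb E_SD(\tau_S\|\gamma^{\otimes S})+\log\|T\|_{E^n}^2 . \tag{18}
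$$

Let $\mathcal P$ be the pinching associated with $\rho_E^{\otimes n}$, and choose

$$
T^2=\mathcal P(\nu)(\rho_E^{\otimes n})^{-1}+\zeta I .
$$

This $T$ commutes with $\rho_E^{\otimes n}$, so $\|T\|_{E^n}^2=1+\zeta$. As $\zeta\downarrow0$, inequality (18) becomes

$$
D(\mathcal P(\nu)\|\rho_E^{\otimes n})\le\mathbb E_SD(\tau_S\|\gamma^{\otimes S}).
$$

By the pinching inequality, the left side is at least $D(\nu\|\rho_E^{\otimes n})-|E|\log(n+1)$. Averaging over the ensemble $\{p_x,\tau_x\}$ completes the proof of (15). ∎

### B. Exact error exponent

**Theorem 6.**

(i) *Let $\xi_{AB}$ be a pure state with $\xi_A>0$. There is $\epsilon>0$ such that every state $\rho_{AB}$ on the same systems with $\|\rho-\xi\|_1<\epsilon$ satisfies*

$$
\lim_{n\to\infty}-\frac1n\log\varepsilon_n(r)=\frac12\max_{0\le s\le1}s\Big(I_{\frac1{1+s}}(A\rangle B)_\rho-r\Big)\qquad\text{for all }r>f'(1). \tag{19}
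$$

*For these states, $I^\infty_\alpha(\rho)=I_\alpha(A\rangle B)_\rho$ for all $\frac12<\alpha<1$.*

(ii) *If $\rho$ satisfies both inequalities in (14) strictly for some $\kappa$, then (12) and (13) hold for some $s_0\in(0,1]$.*

**Proof.** (i) Let $\kappa$ be the least eigenvalue of $\xi_A$. By Corollary 4, it suffices to show that $\Delta(\rho^{(s)})=0$ for all $s\in(0,1]$ and all $\rho$ close to $\xi$. If this fails, there are sequences $\rho_j\to\xi$ and $s_j\to s\in[0,1]$ with $\Delta(\rho_j^{(s_j)})>0$.

The exponents $1/(1+s_j)$ lie in $[\frac12,1]$, so $\rho_j^{1/(1+s_j)}\to\xi$. The operators $Y_j$ in (2) therefore converge to $\xi_B$.

Let $P_j$ be the spectral projector of $Y_j$ onto eigenvalues above $\kappa/2$. Then $P_j$ converges to the support projector of $\xi_B$, and $Y_j^{s_j/2}P_j\to\xi_B^{s/2}$, with powers taken on the support. The operators $Y_j^{s_j/2}$ are uniformly bounded, and $(I-P_j)|\xi\rangle\to0$. Hence $\rho_j^{(s_j)}$ converges to the pure state proportional to $\xi_B^{s/2}|\xi\rangle$. Its marginal on $A$ is

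$$
\xi_A^{1+s}/\operatorname{Tr}\xi_A^{1+s}\ge\kappa^2I .
$$

By Uhlmann's theorem, the purification of $\rho_j^{(s_j)}$ is within distance $o(1)$ of a vector that is a product across $AB:E$. So for large $j$, the state $\rho_j^{(s_j)}$ satisfies (14) with $\kappa^2/2$ in place of $\kappa$. This contradicts Proposition 5.

(ii) The vector $\varphi$ in the proof of Theorem 3 tends to $\psi$ as $s\downarrow0$. Hence $\rho^{(s)}$ satisfies (14) for all small $s$, and Corollary 4 applies. ∎

## V. Degradable states

A state is *degradable* if some channel on $B$ maps $\rho_{AB}$ to $\rho_{AE}$. Data processing then gives $I(X:E^n)\le I(X:B^n)$ in (4), so $\Delta(\rho)=0$, as shown in [7].

We call $\rho$ *stably degradable* if every unit vector sufficiently close to $\psi$ in $A\otimes\operatorname{supp}\rho_B\otimes\operatorname{supp}\rho_E$ has a degradable marginal on $AB$.

This condition is generic among degradable states in the following sense. By the equivalence of purifications, $\rho_{AB}$ is degradable exactly when $\rho_{AE}$ has an extension $\rho_{AEE'}$ with $\rho_{AE'}=\rho_{AE}$. For fixed $A$ and $E$, these two-extendible states form a convex set. The set has nonempty interior because it contains all separable states, and its boundary has Lebesgue measure zero. Every interior point gives a stably degradable $\rho_{AB}$.

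**Theorem 7.** *If $\rho_{AB}$ is stably degradable, then (12) and (13) hold for some $s_0\in(0,1]$.*

**Proof.** The purification $\varphi$ of $\rho^{(s)}$ lies in $A\otimes\operatorname{supp}\rho_B\otimes\operatorname{supp}\rho_E$ and tends to $\psi$ as $s\downarrow0$. So $\rho^{(s)}$ is degradable for all small $s$, and Corollary 4 applies. ∎

Corollary 4 also recovers the one-way case of [1, Theorem 13] strictly above the critical rate. The tilt (2) of a maximally correlated state is maximally correlated, and hence degradable.

**Remark 8.** Degradability alone does not suffice. Let $\rho$ consist of one perfect ebit and a second ebit whose half at Bob is erased with probability $1/2$. This state is degradable, and

$$
f(s)=s-\log\frac{2^s+2^{-s}}2 .
$$

Thus $r_s<1$ for every $s>0$. Discarding the second pair gives zero error at rate one, so (12) fails for every $s_0>0$.

## VI. Quantum communication

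A channel $\mathcal N$ is *irreducibly covariant* if $\mathcal N(U_g\cdot U_g^*)=V_g\mathcal N(\cdot)V_g^*$ for unitary representations of a compact group, with $U$ irreducible. We consider the six tasks of [1, Section VI]: subspace transmission, entanglement transmission and entanglement generation, each with or without forward classical communication. Errors are measured in purified distance.

**Theorem 9.** *Let $\mathcal N$ be irreducibly covariant, and suppose its normalized Choi state $\rho$ satisfies the hypothesis of Theorem 6(i), 6(ii) or 7. In the range of rates given by that theorem, all six tasks have error exponent $E_{\rm rc}(\rho,r)$.*

**Proof.** Achievability is [1, Theorem 14] with maximally entangled inputs.

For the converse, a code for any of the six tasks generates entanglement of the same dimension, with no larger error, using forward classical communication. Each channel use can be replaced by teleportation through one copy of $\rho$, as in [14]. Alice measures the input and her half of $\rho$ with the POVM proportional to $(U_g\otimes I)\Phi(U_g\otimes I)^*$, and Bob applies the correction $V_g$. This POVM is complete by irreducibility, and finitely many outcomes suffice by Carathéodory's theorem.

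The code thus becomes a one-way distillation protocol for $\rho^{\otimes n}$, to which (12) applies. ∎

For example, consider a Pauli channel in dimension $d$ with error distribution $p$. If the identity has probability sufficiently close to one, its exponent is

$$
\frac12\max_{0\le s\le1}\Big\{s(\log d-r)-(1+s)\log\sum_zp(z)^{1/(1+s)}\Big\}
$$

for all $r>\log d-H(\tilde p)$, where $\tilde p\propto\sqrt p$. In this regime, no code improves on Hamada's random-coding exponent [15].

## VII. Conclusion and Discussion

Theorem 3 reduces the high-rate converse for one-way distillation to a first-order question about the tilted states (2). Any new class of states for which hashing is optimal gives exact exponents for the states whose tilts lie in that class. Any upper bound on $D_\to$ gives an upper bound on the exponent.

For the classes in Table I, this answers the request in [1] for matching converses and single-letter formulas. The neighbourhoods obtained from Proposition 5 are small, and we have not optimized them.

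Rates below the critical rate remain open. Two-way protocols are not covered, because the proof of Theorem 2 requires Alice's instrument to be independent of Bob's operations. Channels without covariance are also not covered, since the state of their environment depends on the code.

## Appendix A: Auxiliary Lemmas

**Lemma 10** ([16, Lemma 2]). *If two states on $MR$ have trace distance at most $\delta\le1$, their conditional entropies $H(M|R)$ differ by at most*

$$
2\delta\log|M|+(1+\delta)\,h\Big(\frac\delta{1+\delta}\Big)\le2\delta\log|M|+2 .
$$

**Lemma 11** (a weakened form of [17, Lemma 2.2]). *Let $\omega,\sigma$ be states with $\omega\le c\sigma$. On the support of $\sigma$, define $\|Z\|_{\sigma^{-1}}^2:=\int_0^\infty\operatorname{Tr}[Z(\sigma+u)^{-1}Z(\sigma+u)^{-1}]\,du$ for Hermitian $Z$. Then*

$$
\frac1{2c}\|\omega-\sigma\|_{\sigma^{-1}}^2\le(\ln2)\,D(\omega\|\sigma)\le\|\omega-\sigma\|_{\sigma^{-1}}^2 .
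$$

For the remaining lemmas, let $\mu$ be a probability distribution on a finite set $\mathcal Z$, and let $0<\lambda<1$. The random set $S\subseteq[n]$ contains each index independently with probability $\lambda$. Define a Hilbert norm on $\mathbb R^{\mathcal Z}$ by

$$
\|g\|_\lambda^2:=(\mathbb E_\mu g)^2+\frac{17}{\lambda^2}\sum_z\big(g(z)-\mathbb E_\mu g\big)^2 . \tag{20}
$$

The same symbol denotes its tensor powers. The next lemma is in the spirit of reverse hypercontractivity [18].

**Lemma 12.** *For every $g:\mathcal Z^n\to\mathbb R$ there are functions $h_S\ge0$, with $h_S$ depending only on $z_S$, such that*

$$
\mathbb E_S\frac1{h_S(z)}\le\frac1{g(z)^2}\quad\text{for all }z,\qquad\qquad \mathbb E_S\mathbb E_{\mu^{\otimes n}}h_S\le\|g\|_\lambda^2 .
$$

*Here $1/0=\infty$.*

**Proof.** First let $g$ be a function of one variable with values in a real Hilbert space. Put $\bar g:=\mathbb E_\mu g$ and $\nabla g:=\frac4\lambda\big(g(z')-\bar g\big)_{z'\in\mathcal Z}$. Define linear maps into functions with values in a larger Hilbert space by

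$$
(J_0g)(z):=(\bar g,\ \nabla g),\qquad (J_1g)(z):=\Big(\bar g+\frac{g(z)-\bar g}\lambda,\ \nabla g\Big).
$$

Let $j=1$ with probability $\lambda$ and $j=0$ otherwise. We claim that

$$
\mathbb E_j\,|(J_jg)(z)|^{-2}\le|g(z)|^{-2}. \tag{21}
$$

The claim is trivial if $g(z)=0$. Otherwise, rescale so that $|g(z)|=1$, and put $\beta:=|g(z)-\bar g|/\lambda$. Then $|\nabla g|^2\ge16\beta^2$, which proves (21) when $\beta\ge1/4$.

Suppose $\beta<1/4$. The first component of $(J_jg)(z)$ is $g(z)+w_j$, where $\mathbb E_jw_j=0$ and $|w_j|\le\beta$. With $u_j:=\langle g(z),w_j\rangle$, we obtain

$$
(1-2u_j)\,|(J_jg)(z)|^2\ge(1-2u_j)(1+2u_j+16\beta^2)\ge1-4\beta^2+8\beta^2\ge1 .
$$

So $|(J_jg)(z)|^{-2}\le1-2u_j$, and averaging over $j$ proves (21).

For scalar $g$, we also have

$$
\mathbb E_j\mathbb E_\mu|J_jg|^2=\bar g^2+\lambda^{-1}\mathbb E_\mu(g-\bar g)^2+|\nabla g|^2\le\|g\|_\lambda^2 . \tag{22}
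$$

For $n$ variables, apply $J_1$ to the variables in $S$ and $J_0$ to the others. Let $h_S$ be the squared norm of the resulting function, which depends only on $z_S$. Applying (21) to one variable at a time gives the first assertion. Inequality (22) says that $g\mapsto((J_jg)(z))_{j,z}$ is a contraction between Hilbert spaces. Its $n$-th tensor power gives the second assertion. ∎

**Lemma 13.** *Let $\{\Lambda_z\}_{z\in\mathcal Z}$ be a POVM on $C$, let $\gamma>0$ be a state, and let $\mu(z)=\operatorname{Tr}\gamma\Lambda_z$. For $z\in\mathcal Z^n$, write $\Lambda_z=\bigotimes_i\Lambda_{z_i}$. Suppose $g:\mathcal Z^n\to\mathbb R$ satisfies $G:=\sum_zg(z)\Lambda_z>0$. Then every state $\tau$ on $C^n$ satisfies*

$$
2\operatorname{Tr}\tau\log G\le\mathbb E_SD(\tau_S\|\gamma^{\otimes S})+\log\|g\|_\lambda^2 .
$$

**Proof.** Take the functions $h_S$ from Lemma 12 and add $\zeta>0$ to each. The first assertion of that lemma remains true, and the bound in the second increases by $\zeta$. The operator $H_S:=\sum_zh_S(z)\Lambda_z$ is positive definite and acts only on $C_S$.

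Put $H:=(\mathbb E_SH_S^{-1})^{-1}$. We show that $H\ge G^2$, following Ando's inequality for harmonic means [19]. For a vector $v$, let $v_S:=H_S^{-1}Hv$. Then

$$
\mathbb E_Sv_S=v,\qquad \mathbb E_S\langle v_S|H_S|v_S\rangle=\langle v|H|v\rangle .
$$

For each $z$, the Cauchy–Schwarz inequality and Lemma 12 give

$$
g(z)^2\|\Lambda_z^{1/2}v\|^2\le g(z)^2\,\mathbb E_S\Big[\frac1{h_S(z)}\Big]\,\mathbb E_S\Big[h_S(z)\|\Lambda_z^{1/2}v_S\|^2\Big]\le\mathbb E_S\Big[h_S(z)\|\Lambda_z^{1/2}v_S\|^2\Big].
$$

Summing over $z$ and using Kadison's inequality yields

$$
H\ge\sum_zg(z)^2\Lambda_z\ge G^2 .
$$

Operator concavity and monotonicity of the logarithm now give

$$
\mathbb E_S\log H_S\ge\log H\ge2\log G . \tag{23}
$$

Measuring in an eigenbasis of $H_S$ and applying the classical Gibbs inequality shows that

$$
\operatorname{Tr}\tau_S\log H_S\le D(\tau_S\|\gamma^{\otimes S})+\log\operatorname{Tr}\gamma^{\otimes S}H_S .
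$$

By concavity of the logarithm and Lemma 12, the last term has average at most $\log(\|g\|_\lambda^2+\zeta)$. Combine this with (23) and let $\zeta\downarrow0$. ∎
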